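# The Worst Extra Objective for OneMax: Runtime Analysis of the (1+1) Evolutionary Algorithm Controlled with Greedy Q-learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** The EA+RL method uses reinforcement learning to decide whether an evolutionary algorithm follows the target objective or an extra one. Its resistance to bad extra objectives is usually tested on OneMax+ZeroMax, where the two objectives disagree on every change and the expected running time is $O(N\log N)$.

We ask whether ZeroMax is the most harmful extra objective, and show that it is not. For the $(1+1)$-EA with greedy Q-learning, any constant learning rate and any discount factor bounded away from one, we determine the expected running time up to an additive $O(N\log N)$ for *every* extra objective that depends only on the number of one-bits.

The maximum over these objectives is $(e/4+o(1))\,N\ln^2N/\ln\ln N$. It is attained asymptotically by a sawtooth function which agrees with OneMax on almost all pairs of adjacent fitness levels.

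## 1 Introduction

An optimization problem may come with extra objectives of unknown quality. A method which selects among them should lose little time when they turn out to be useless. To know how much it can lose, one needs to know the worst extra objective.

### 1.1 EA+RL and Obstructive Objectives

The EA+RL method [7] lets a reinforcement learning agent choose the objective in every iteration, and rewards it with the change of the target objective. Buzdalov, Buzdalova and Shalyto [6] proved that with randomized local search and greedy Q-learning it solves OneMax+ZeroMax in expected time $\Theta(N\log N)$.

The work closest to ours is by Antipov, Buzdalov and Doerr [1]. For the $(1+1)$-EA on the same problem they obtained the bound $3.12eN\ln N$, provided that the discount factor is below $1/(N-1)$. Under this condition the agent never comes to prefer ZeroMax in any state.

For a population-based variant on XdivK, an obstructive objective also costs only a constant factor [3]. On other problems EA+RL can get stuck, which has led to versions with restarts [2], with preservation of the best solution [10] and with modified rewards [4]. To our knowledge, all these analyses treat particular extra objectives, and no worst case over a class of them has been determined.

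### 1.2 The Worst Extra Objective

We keep the algorithm of [1] and replace ZeroMax by an arbitrary function of the number of one-bits. Theorem 1 gives a formula for the expected running time, and Theorem 2 maximizes it.

The reason why ZeroMax is not the worst is as follows. The agent learns nothing from rejected offspring, so in a new state it keeps trying both objectives until the state changes. At distance $d$ from the optimum, an improvement takes about $eN/d$ iterations. ZeroMax accepts the first small loss and is punished for it at once. An objective which rejects small losses stays unpunished until a mutation destroys $j$ one-bits together, and there is time for this as long as $j!\le N/d$.

The upper bound is harder. A general extra objective is sometimes rewarded, so the agent can prefer it and lose fitness from the same state many times. The agent can also commit, with tiny probability, to an objective which needs a huge time to leave the state. We handle the first effect in Section 3 and the second in Section 5.3.

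## 2 Analyzed Problem and Algorithm

The target objective $f_1$ is OneMax, the number of one-bits in a vector of length $N$. The extra objective is $f_0(X)=g(f_1(X))$ for an arbitrary $g:\{0,\dots,N\}\to\mathbb R$. We call this problem OneMax+$g$. The algorithm is shown in Fig. 1, and $T$ is its number of iterations.

```
X ← the all-zeros vector;  Q(s,i) ← 0 for all s and i
while f_1(X) < N do
    s ← f_1(X)
    Y ← X with each bit flipped independently with probability 1/N
    i ← an index maximizing Q(s,i), ties broken uniformly at random
    if f_i(Y) ≥ f_i(X) then X ← Y
    s' ← f_1(X)
    Q(s,i) ← (1−α) Q(s,i) + α (s' − s + γ max_j Q(s',j))
```
**Fig. 1.** The $(1+1)$-EA controlled by greedy Q-learning, as in [1]

We fix constants $\alpha\in(0,1)$ and $\gamma_0\in[0,1)$ and allow any $\gamma\in[0,\gamma_0]$. Throughout, $N$ is sufficiently large. Implied constants may depend on $\alpha$ and $\gamma_0$, but never on $g$. We put
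$$\delta=(1-\gamma_0)/2,\qquad \varepsilon=\alpha\delta/64 .$$

Some restriction on $f_0$ is necessary, because of traps of the kind reported in [2, 10]. Let $f_0$ be minus the Hamming distance to $Z=001\dots1$. With positive probability the first three iterations select $f_1,f_0,f_0$ and produce $0101\dots1$, then $011\dots1$, then $Z$. From then on $Q(N-2,0)>0=Q(N-2,1)$, and $Z$ is never left. Our restriction ensures that the state seen by the agent determines the transition probabilities.

### 2.1 Notation for States and Moves

For a state $s<N$ let
$$L_s=\frac N{N-s},\qquad \lambda_s=1+\ln L_s,\qquad \kappa(s)=\max\{j\ge1: j!\le L_s\}.$$
These quantities are non-decreasing in $s$, and
$$L_t\le(1+|t-s|)L_s .\tag{1}$$
If $L_t\le2L_s$, then $\kappa(t)\le\kappa(s)+1$. In particular, $\kappa(s+1)\le\kappa(s)+1$.

Put $\theta=(\ln N)^{1/5}$. A state is *early* if $\ln L_s<\theta$, and *late* otherwise. Late states satisfy $(\ln N)^{1/6}\le\kappa(s)\le\ln N$. Also,
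$$\sum_{s<N}L_s=O(N\log N),\qquad\sum_{s\text{ early}}L_s=O(N\theta).\tag{2}$$
A quantity is *negligible* if it is $O((\ln N)^{-c})$ for every constant $c$. An example is $1/L_s$ for late $s$.

An iteration which changes the state is a *move*, and an *$i$-move* if it selects $f_i$. A move $y\to y'$ has *length* $|y'-y|$. It is a *rise* if $y'>y$ and a *fall* otherwise. Let $\nu_s$ be the number of moves from $s$, and let $X_z$ be the number of falls *across* $z$, that is, with $y>z\ge y'$. There are at most $1+X_s$ rises from $s$ and at most $X_{s-1}$ falls from $s$.

### 2.2 The Intervals of an Extra Objective

The lengths of the shortest fall and the shortest rise which $g$ accepts in state $t$ are
$$D(t)=\min\{j\ge1:g(t-j)\ge g(t)\},\qquad J(t)=\min\{j\ge1:g(t+j)\ge g(t)\},$$
where $\min\emptyset=\infty$. For $t<N$ with $D(t)<\infty$, let $I_t=\{t-D(t),\dots,t-1\}$.

If $t-D(t)<y<t$, then $g(y)<g(t)\le g(t-D(t))$, so $I_y\subsetneq I_t$. Hence any two of these intervals are disjoint or strictly nested. In particular, intervals with a common point have different lengths. The running time will be expressed through
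$$n(s)=\bigl|\{t<N:\ s\in I_t,\ D(t)\le\kappa(s)\}\bigr|\le\kappa(s).$$

## 3 Learning Lemmas

Let $V(s)=\max_iQ(s,i)$. We call $s$:

- *unlearned* if $Q(s,0)=Q(s,1)=0$;
- *learned* if $Q(s,0)\le0\le Q(s,1)$ and these values differ;
- *misled* if $Q(s,0)>0=Q(s,1)$.

The first two types are those of [1]. That at most one entry per state is positive was also observed in [4].

**Lemma 1.** *Every state is always of one of these types. A learned state stays learned and makes no falls. An iteration from $y$ to $y'$, possibly with $y'=y$, replaces $V(y)$ by*
$$\max\{0,\ (1-\alpha)V(y)+\alpha(y'-y+\gamma V(y'))\}.\tag{3}$$
*If the second argument is negative, the iteration is a fall and makes $y$ learned. We call such a fall* healing. *A fall from $y$ is healing whenever no state above $y$ has been visited.*

*Proof.* In a learned state $f_1$ is selected, so $y'\ge y$ and the new value of $Q(y,1)$ is at least $(1-\alpha)Q(y,1)$. In the other two types, the entry which is not selected equals zero, and only $f_0$ can yield a negative value. This proves all claims but the last.

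By (3), the new value of $y+V(y)$ is either $y$ or the convex combination
$$(1-\alpha)(y+V(y))+\alpha\gamma\,(y'+V(y'))+\alpha(1-\gamma)\,y'.\tag{4}$$
By induction, $y+V(y)\le M$ for all $y\le M$, where $M$ is the largest state visited so far. For a fall from $y=M$ we thus have $V(y)=0$ and $V(y')\le y-y'$. So the second argument in (3) is negative. □

A misled state may fall many times. The next lemma bounds the number of falls deterministically. Using a sum of Q-values to count steps is an idea of Koenig and Simmons [9]. We localize such a sum by weights and a convex change of scale.

**Lemma 2 (Crossing lemma).** *Let $z$ be a state, $k\ge1$ and $F(y)=\max\{0,y-z\}$. Suppose that every move $y\to y'$ in an initial part of the run satisfies*
$$|F(y')-F(y)|\le k+\varepsilon F(y).$$
*Then this part contains at most $4k^2/\varepsilon^2$ falls across $z$.*

*Proof.* Let $\tilde V(y)=F(y+V(y))-F(y)\ge0$. A healing fall sets $\tilde V(y)$ to zero. By (4) and the convexity of $F$, any other iteration sets it to at most
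$$(1-\alpha)\tilde V(y)+\alpha\bigl(F(y')-F(y)+\gamma\tilde V(y')\bigr).$$
In particular, iterations with $y'=y$ do not increase it.

Let the moves be $y_0\to\dots\to y_\ell$. Let $v_j$ and $v'_j$ be the values of $\tilde V(y_j)$ on arrival and just after departure. Put $r_j=F(y_{j+1})-F(y_j)$. Let $h_j=|r_j|$ if this move is healing, and $h_j=0$ otherwise. In all cases
$$0\le v'_j\le(1-\alpha)v_j+\alpha(r_j+h_j+\gamma v_{j+1}).\tag{5}$$

Let $w(x)=(k+\varepsilon x)^{-3}$ and $w_j=w(F(y_j))$. By the assumption, $|w(x)-w_j|\le4\varepsilon w_j$ for all $x$ between $F(y_j)$ and $F(y_{j+1})$, and $w_j\le(1+4\varepsilon)w_{j+1}$. Define
$$A=\sum_{j\le\ell}w_jv_j,\quad B=\sum_{j<\ell}w_j|r_j|,\quad Z=\sum_{j<\ell}w_jr_j,\quad H=\sum_{j<\ell}w_jh_j .$$
Each state heals at most once, and $Z$ differs from the integral of $w$ along the path by at most $4\varepsilon B$. Therefore
$$H\le\sum_{x\ge1}(k+\varepsilon x)^{-2}\le\frac1{\varepsilon k},\qquad Z\le\int_0^\infty w(x)\,dx+4\varepsilon B\le\frac1{\varepsilon k}+4\varepsilon B .$$

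The potential $\sum_yw(F(y))\tilde V(y)$ starts at zero. After the last move it equals $\sum_{j<\ell}w_j(v'_j-v_j)$, and it is at least $\alpha w_\ell v_\ell$. The upper bound in (5) now gives
$$A\le Z+H+\gamma(1+4\varepsilon)A .$$
As $\gamma(1+4\varepsilon)\le1-\delta$, we get $A\le(Z+H)/\delta$.

The non-negativity in (5) gives $\max\{0,-r_j\}\le h_j+(v_j+v_{j+1})/\alpha$. Hence
$$B\le Z+2H+\frac{6A}\alpha\le\frac8{\alpha\delta}\Bigl(\frac2{\varepsilon k}+4\varepsilon B\Bigr)=\frac1{4\varepsilon^2k}+\frac B2,$$
so $B\le1/(2\varepsilon^2k)$. A fall across $z$ from $y$ has $1\le F(y)\le k+\varepsilon F(y)$, so $F(y)\le2k$. It thus contributes at least $(2k)^{-3}$ to $B$. □

The assumption always holds for $k=N$. So $\nu_s=O(N^2)$ in every run.

## 4 Transition Probabilities

Let $P^{s,t}$ be the probability that mutation turns a vector with $s$ one-bits into one with $t$ one-bits. In state $s$, let $u_s$ be the probability of a rise if $f_1$ is selected. Let $a_s$ and $b_s$ be the probabilities of a rise and of a fall if $f_0$ is selected, and let $c_s=a_s+b_s$. Note that $a_s\le u_s$.

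### 4.1 Lower and Upper Bounds

A union bound over sets of $j$ flipped bits gives
$$\sum_{i\ge j}P^{s,s-i}\le\frac1{j!},\qquad\sum_{i\ge j}P^{s,s+i}\le\frac{L_s^{-j}}{j!}.\tag{6}$$
A rise flips either one zero-bit and nothing else, or at least two zero-bits. Hence
$$\frac1{eL_s}\le P^{s,s+1}\le u_s\le\frac1{L_s},\qquad\frac1{u_s}\ge eL_s-O(1).\tag{7}$$

We use Theorem 1 of [1]. It states that $S_j\le P^{s,s\pm j}\le\frac87S_j$ for $j\ge1$, where
$$S_j=\binom MjN^{-j}(1-1/N)^{N-j},$$
with $M=N-s$ for the plus sign and $M=s$ for the minus sign. Its lower bound implies
$$b_s\ge\frac1{3\,D(s)!}\quad\text{if $s$ is late and }D(s)\le\ln N .\tag{8}$$
Moreover, $S_{j+1}\le S_jM/((j+1)N)$. Summing geometric series, we obtain for a $0$-move from $s$ and every $j\ge1$ that
$$\Pr(\text{length}\ge D(s)+j\mid\text{fall})\le\frac{8\cdot2^{-j}}{D(s)},\qquad\Pr(\text{length}\ge J(s)+j\mid\text{rise})\le4(2L_s)^{-j}.\tag{9}$$

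### 4.2 Lists of Moves

We sample the moves in advance, as in the stack representation of random walks [8]. For each state $s$ and each objective $i$ which can leave $s$, take an infinite *$i$-list* of independent $i$-moves from $s$. Each state also has its own independent coins. They break ties and decide, with probability $u_s$ or $c_s$, whether an iteration is a move. If it is, the next unused entry of the appropriate list is executed.

Let $\xi_s$ be the index of the objective which makes the first move from $s$. Until that move $s$ is unlearned, so $\xi_s$ is determined by the coins of $s$, even if $s$ is never visited. All lists and all $\xi_s$ are independent, and
$$\Pr(\xi_s=0)=\frac{c_s}{c_s+u_s}.$$
If $\xi_s=1$, the first move makes $s$ learned, and its $0$-list is never used.

Besides this *original law*, we need *forced laws*. They condition on $\xi_\sigma=0$ for one state $\sigma$ and modify its $0$-list, which we call the *forced list*. Each law has a *center* $z$.

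- For $i\ge1$, the law $\Pr_i$ also conditions on the first rise in the forced list being its $i$-th entry, if this is possible. Its center is $z=\sigma+J(\sigma)-1$.
- If $b_\sigma>0$, the law $\Pr_\infty$ fills the forced list with independent $0$-falls. Its center is $z=\sigma$.
- Under the original law no list is forced, and any $z<N$ may serve as the center.

Every rise in a forced list starts at $\sigma\le z$ and ends above $z$. By (9), it ends above $z+j$ with probability at most $4(2L_\sigma)^{-j}$.

## 5 Runtime Analysis

### 5.1 Moves from an Arbitrary State

Fix one of the laws above, its center $z$ and an integer $k\ge1$. Let $m(y)=C(k+|y-z|)^2$, where $C=\lceil20/\varepsilon^2\rceil+2$. The following entries are called *relevant*:

- the first $m(y)$ entries of the $1$-list of each state $y$;
- the first $m(y)$ entries of its $0$-list, if $\xi_y=0$ and this list is not forced;
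- all falls and the first $m(z)$ rises of the forced list.

Suppose that mutation from $y$ hits some set of states with probability $p$. A relevant unforced entry of $y$ ends in this set with probability at most
$$m(y)\Bigl(\frac p{u_y}+\frac p{c_y+u_y}\Bigr)\le2e\,m(y)L_y\,p .\tag{10}$$

Let $G_k$ be the event that every relevant unforced entry of every state $y$ has length at most $k+\varepsilon|y-z|$, and every relevant forced entry ends at or below $z+k$.

**Lemma 3.** *The event $G_k$ fails with probability $O(L_z2^{-k/2})$. On $G_k$, only relevant entries are executed, and $X_z,\nu_z<Ck^2$. Consequently, $E(X_z^2)$ and $E(\nu_z^2)$ are $O(\lambda_z^4)$.*

*Proof.* By (1), (6), (9) and (10), the failure probability is at most
$$4m(z)2^{-k}+\sum_yO\bigl(m(y)(1+|y-z|)L_z\,4^{-k-\varepsilon|y-z|}\bigr)=O(L_z2^{-k/2}).$$

Assume that $G_k$ holds and that all moves so far were relevant. Take any state $x$, and put $F(y)=\max\{0,y-x\}$ and $k'=k+|x-z|$.

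- An unforced move from $y\ge x$ has length at most $k'+\varepsilon F(y)$.
- An unforced move from $y<x$ ends at or below $x+k'$.
- Both ends of a forced move are at or below $x+k'$.

So Lemma 2 applies, and there have been at most $4(k+|x-z|)^2/\varepsilon^2$ falls across $x$.

Taking $x=y$ and $x=y-1$, we see that each state $y$ has made fewer than $m(y)$ moves. Between two forced rises there is a fall across $z$, so fewer than $m(z)$ forced rises have been executed. Thus the next move is relevant too, and the second claim follows by induction. The moment bounds follow by summing the tail bounds over $k$. □

### 5.2 Moves from a Late State

In this subsection $k=\lceil4\log_2N\rceil$. A fall from $t$ may be longer than $D(t)$. To account for this, let
$$\omega(z)=\sum_{\substack{t<N,\ t\le z+2k\\ t-D(t)>z}}\frac{2^{-(t-D(t)-z)}}{D(t)} .$$
Intervals with the same left end have different lengths, which gives the first bound below. The second follows by exchanging the sums and using $L_z\le L_t$:
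$$\omega(z)=O(\log\log N),\qquad\sum_{z<N}L_z\,\omega(z)\le\sum_{t<N}L_t=O(N\log N).\tag{11}$$

**Lemma 4.** *Let the center $z$ be late. For a forced law, let $\sigma$ be late as well.*

1. *Under each law, $E(X_z)\le n(z)+O(1+\omega(z))$.*
2. *Under the original law, $E(\nu_z)\le n(z)+O(1+\omega(z))$, and the expected number of rises from $z$ is at least $\max\{1/2,\ n(z)-O(1)\}$.*
3. *Under $\Pr_\infty$, the probability that two or more forced entries are executed is negligible.*

*Proof.* Let $D_0=\lceil1/(\alpha\delta^2)\rceil$. Let $W$ be the set of states $t<N$ with $z<t\le z+2k$. Under the original law, add $z$ to $W$. Call the run *clean* if $G_k$ holds and:

- (a) every relevant unforced rise from a state $y$ with $|y-z|\le k^2$ has length one, and every relevant forced rise ends at $z+1$;
- (b) for every $t\in W$ with $D(t)<D_0$, the $0$-list of $t$ begins with a fall.

By (1), $1/L_y$ is negligible for $|y-z|\le k^2$. So (a) fails with negligible probability by (6), (9) and (10). Condition (b) fails at $t$ with probability at most $a_t/b_t=O(1/L_t)$, by (7) and (8). Thus a run is unclean with negligible probability. By Lemma 3 and the Cauchy–Schwarz inequality, unclean runs contribute a negligible amount to $E(X_z)$ and $E(\nu_z)$.

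In a clean run, an unforced rise from $y<z-k^2$ ends below $z$. Together with (a), this shows that no rise jumps over a state of $W$, and that no unforced rise jumps over $z$.

Under $\Pr_\infty$, the first move from $\sigma=z$ in a clean run is therefore a fall made before any higher state is visited. It is healing by Lemma 1, which proves claim 3.

*Step 1: in a clean run, each $t\in W$ falls at most once.* Suppose that $D(t)<D_0$. The first move from $t$ is made before any higher state is visited. By (b), it is either a $1$-move or a healing fall, so it makes $t$ learned.

Now suppose that $D(t)\ge D_0$. Put $\beta(y)=(1+2\varepsilon\max\{0,y-t\})/\delta$. Every iteration $y\to y'$ satisfies
$$y'\le\max\{y,t\}+\delta\beta(y).$$
For $y\le z+k^2$ this follows from the description of the rises above. For larger $y$ it follows from $k+\varepsilon(y-z)\le2\varepsilon(y-t)$. In particular, $\beta(y')\le(1+2\varepsilon)\beta(y)$.

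We claim that $y+V(y)\le\max\{y,t\}+\beta(y)$ for all $y$ at all times. This holds initially. If it holds before an iteration $y\to y'$, then
$$y'+\gamma V(y')\le\max\{y',t\}+\gamma\beta(y')\le\max\{y,t\}+\bigl(\delta+\gamma(1+2\varepsilon)\bigr)\beta(y).$$
The last coefficient is at most one, so (4) preserves the claim.

Thus $V(t)\le1/\delta$ and $V(t-j)\le j+1/\delta$. For a fall of length $j\ge D_0$ from $t$, the second argument in (3) is at most $1/\delta-2\alpha\delta j<0$. So the first fall from $t$ is healing.

*Step 2: upper bounds.* In a clean run, a fall across $z$ starts at some $t\in W$ with $t>z$. It is the first fall in the $0$-list of $t$, and it is relevant. By (1), (6) and (10), this entry is relevant with probability at most
$$q_t=\min\{1,\ O(k^3L_z/D(t)!)\},$$
and its length is independent of this event. We distinguish three groups of states $t$.

- Those with $z\in I_t$ and $D(t)\le\kappa(z)$ contribute at most $n(z)$ to $E(X_z)$.
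- For each $j\ge1$, at most one $t$ has $z\in I_t$ and $D(t)=\kappa(z)+j$. Since $L_z<(\kappa(z)+1)!$ and $k=O(\kappa(z)^6)$, it has $q_t\le\min\{1,O(\kappa(z)^{19-j})\}$. These states contribute $O(1)$ in total.
- Those with $t-D(t)>z$ contribute at most $8\omega(z)$, by (9).

This proves claim 1. Under the original law, a clean run has $\nu_z\le X_z+2$ by Step 1, which gives the upper bound in claim 2.

*Step 3: lower bound.* Consider the original law. The run reaches $N$ almost surely, since it has finitely many moves and a misled state has $c_s>0$. A clean run thus visits all of $W$ and makes exactly $1+X_z$ rises from $z$.

Let $t$ be counted in $n(z)$. Then $t\in W$, and every fall from $t$ goes across $z$. By (7) and (8), the probability that $\xi_t=0$ and the $0$-list of $t$ begins with a fall is
$$\frac{b_t}{u_t+a_t+b_t}\ge1-\frac{2u_t}{b_t}\ge1-\frac{6\,D(t)!}{L_z}.$$
The values $D(t)$ are distinct and at most $\kappa(z)$, so their factorials sum to at most $2L_z$. Hence clean runs contribute at least $n(z)-12-o(1)$ to $E(X_z)$, and claim 2 follows. □

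### 5.3 Time Spent in Slow States

Call $\sigma$ *slow* if $c_\sigma<1/(eL_\sigma)$. In such a state a $0$-move may take far longer than a $1$-move. Let $R$ be the number of $0$-moves from $\sigma$. Put $\mu_\sigma=E(R\mid\xi_\sigma=0)$, or $\mu_\sigma=1$ if $c_\sigma=0$.

The expected number of iterations which select $f_0$ in state $\sigma$ is at most $eL_\sigma\mu_\sigma$. Indeed, for $c_\sigma>0$ it equals $E(R)/c_\sigma=\mu_\sigma/(c_\sigma+u_\sigma)$. For $c_\sigma=0$ all such iterations precede the first move from $\sigma$, and their expected number is at most $1/u_\sigma$.

**Lemma 5.** $\sum_{\sigma\text{ slow}}L_\sigma\mu_\sigma=O(N\log N)$.

*Proof.* By (2) we may ignore the states with $c_\sigma=0$. For any other slow $\sigma$, let
$$\Gamma=\sum_{i\ge2}\Pr\nolimits_\infty(R\ge i)^{1/2},$$
with $\Gamma=0$ if $b_\sigma=0$. The tail bound of Lemma 3 gives $\Gamma=O(\lambda_\sigma^2)$. For late $\sigma$ the sum is negligible: its first $O(\log^2N)$ terms are negligible by Lemma 4, and the others sum to $O(1/N)$ by Lemma 3.

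If $a_\sigma=0$, then $\mu_\sigma=E_\infty(R)\le1+\Gamma$. By (2), these states contribute $O(N\log N)$.

From now on let $a_\sigma>0$ and $z=\sigma+J(\sigma)-1$. Let $U\le1+X_z$ be the number of $0$-rises from $\sigma$. Both $E(R)/c_\sigma$ and $E(U)/a_\sigma$ equal the expected number of iterations which select $f_0$ in $\sigma$. Therefore
$$\mu_\sigma=\frac{c_\sigma}{a_\sigma}E(U\mid\xi_\sigma=0)=\sum_{i\ge1}\Bigl(\frac{b_\sigma}{c_\sigma}\Bigr)^{i-1}E_i(U).$$
Under $\Pr_i$ we have $U=0$ unless $R\ge i$. The event $R\ge i$ depends on the forced list only through its first $i-1$ entries. For $i\ge2$ it thus has the same probability under $\Pr_i$ and $\Pr_\infty$. Lemma 3 and the Cauchy–Schwarz inequality give
$$\mu_\sigma\le1+E_1(X_z)+O(\lambda_z^2\,\Gamma)=O(\lambda_z^2\lambda_\sigma^2).\tag{12}$$

Call $\sigma$ an *$\ell$-peak* if $D(\sigma)\ge\ell$ and $J(\sigma)\ge\ell$. Then $g(\sigma)$ exceeds all other values of $g$ at distance less than $\ell$, so $\ell$-peaks are at least $\ell$ apart. As $L_s$ increases with $s$, for every $x<N$ we have
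$$\sum_{\ell\text{-peaks }\sigma\le x}L_\sigma\le L_x+\frac1\ell\sum_{s\le x}L_s .\tag{13}$$

*Case 1: $\sigma$ is early.* There are three possibilities.

- If $J(\sigma)\le\ln^5N$, then $\lambda_z=O(\theta)$ by (1). By (2) and (12), these states contribute $O(N\theta^5)=O(N\log N)$.
- If $J(\sigma)>\ln^5N$ and $D(\sigma)\ge\ln^3N$, then $\sigma$ is a $(\ln^3N)$-peak and $\mu_\sigma=O(\theta^2\ln^2N)$. By (13), these states contribute $O(N)$.
- If $J(\sigma)>\ln^5N$ and $D(\sigma)<\ln^3N$, then $a_\sigma\le1/J(\sigma)!$ and $b_\sigma\ge N^{-D(\sigma)}/e$, so $a_\sigma/c_\sigma\le N^{-4}$. Recall that always $R=O(N^2)$. Given $\xi_\sigma=0$, replacing each rise in the $0$-list by an independent fall therefore changes the run with probability $O(N^{-2})$. Hence $\mu_\sigma\le E_\infty(R)+O(1)=O(\theta^2)$, and these states contribute $O(N\theta^3)$.

*Case 2: $\sigma$ is late.* Since $\sigma$ is slow, (8) implies $D(\sigma)\ge\kappa(\sigma)\ge\ell$, where $\ell=(\ln N)^{1/6}$.

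We show that $n(z)\le1$. Let $z\in I_t$ and $t>z+1$. Then $g(t)>g(z+1)\ge g(\sigma)$. Also $g(\sigma)\ge g(y)$ for all states $y$ with $\sigma-D(\sigma)<y\le z$. Hence
$$D(t)\ge D(\sigma)+t-\sigma>\kappa(\sigma)+z-\sigma\ge\kappa(z),$$
so only $t=z+1$ can be counted in $n(z)$. Now (12) and Lemma 4 give $\mu_\sigma=O(1+\omega(z))$.

The states with $J(\sigma)\ge\ell$ are $\ell$-peaks. By (11) and (13), they contribute $O((N+N\ln N/\ell)\log\log N)=O(N\log N)$.

On the remaining states, the map $\sigma\mapsto z$ is injective. Indeed, if $\sigma<\sigma'$ had the same $z$, then $g(\sigma')<g(\sigma)$, and so $D(\sigma')\le\sigma'-\sigma<\ell$, which is impossible. As $L_\sigma\le L_z$, these states contribute $O(N\log N)$ by (2) and (11). □

### 5.4 The Running Time

**Theorem 1.** *For every $g$, the expected running time on OneMax+$g$ is*
$$E(T)=eN\sum_{s=0}^{N-1}\frac{n(s)}{N-s}+O(N\log N),$$
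*where the error term is uniform in $g$. Moreover, $E(T)=\Omega(N\log N)$, so*
$$E(T)=\Theta\Bigl(N\sum_{s=0}^{N-1}\frac{1+n(s)}{N-s}\Bigr).$$

*Proof.* An iteration in state $s$ is a move with probability at least $1/(eL_s)$, unless $s$ is slow and $f_0$ is selected. Hence
$$E(T)\le\sum_{s<N}eL_sE(\nu_s)+\sum_{\sigma\text{ slow}}eL_\sigma\mu_\sigma .$$
The second sum is $O(N\log N)$ by Lemma 5. In the first sum, the early states contribute $O(N\theta^3)$ by Lemma 3. The late states contribute at most $\sum_seL_sn(s)+O(N\log N)$ by Lemma 4 and (11).

For the lower bound, an iteration in state $s$ is a rise with probability at most $u_s$. By Lemma 4, (7) and $n(s)\le L_s$, the expected time spent in a late state $s$ is at least $eL_sn(s)-O(L_s)$. It is also at least $L_s/2$. Summing over the late states proves both lower bounds, because $\sum_{s\text{ early}}L_sn(s)=O(N\theta^2)$. □

For ZeroMax we have $n(s)\le1$, so the expected running time is $\Theta(N\log N)$. This is the smallest order that any $g$ can have.

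For a second example take $g(s)=s\bmod q$ with $2\le q\le\ln N/(2\ln\ln N)$. Then $D(t)=(t\bmod q)+1$ for $t\ge q$. Thus $n(s)\le q$ everywhere, and $n(s)$ has average $(q+1)/2$ over each period in the range $q<N-s\le\sqrt N$. The expected running time is $\Theta(qN\log N)$.

## 6 The Worst Extra Objective

Let $z_0=N-\lceil N/\ln N\rceil$ and $z_i=\min\{N,\ z_{i-1}+\kappa(z_{i-1})\}$, until $N$ is reached. Define
$$\mathrm{Saw}(s)=\begin{cases}s&\text{if }s\le z_0,\\ s-iN&\text{if }z_{i-1}<s\le z_i .\end{cases}$$
This function increases by one from $s$ to $s+1$ unless $s$ is one of the $z_i$. These exceptions are an $o(1)$ fraction even of the states above $z_0$.

**Theorem 2.** *The maximum over all $g$ of the expected running time on OneMax+$g$ is*
$$\frac{eN}2\sum_{s=0}^{N-1}\frac{\kappa(s)}{N-s}+O(N\log N)=\Bigl(\frac e4+o(1)\Bigr)\frac{N\ln^2N}{\ln\ln N}.$$
*The same expression gives the expected running time on OneMax+Saw.*

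*Proof.* Let $\Psi=\sum_{s<N}\kappa(s)/(N-s)$ and $K=\kappa(N-1)=(1+o(1))\ln N/\ln\ln N$. By Theorem 1, it suffices to compare $\sum_sn(s)/(N-s)$ with $\Psi/2$ up to $O(\log N)$, and then to evaluate $\Psi$.

Starting from state $0$, form blocks of $h=\lceil\ln^2N\rceil$ consecutive states, until between $\ln^3N$ and $2\ln^3N$ states are left. The leftover states contribute $O(K\log\log N)=O(\log N)$ to both sums. Within a block, $1/(N-s)$ varies by a factor $1+O(1/\ln N)$, and $\kappa$ varies by at most one. Let $j$ be the largest value of $\kappa$ in a block. It is enough to compare the average of $n(s)$ over the block with $j/2$ up to $O(1)$.

*Upper bound.* Consider the intervals $I_t$ of length at most $j$. The maximal ones among them are disjoint, and those which meet the block have total length at most $h+2j$.

All intervals have different right ends. So the $i$-th point from the right of a maximal interval lies in at most $i$ of the considered intervals. A maximal interval of length $\ell$ thus contributes at most $\ell(\ell+1)/2\le\ell(j+1)/2$ to the sum of $n(s)$ over the block. The average is at most
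$$\frac{(h+2j)(j+1)}{2h}=\frac j2+O(1).$$

*Lower bound.* For Saw we have $D(t)=t-z_{i-1}$ whenever $z_{i-1}<t\le z_i$. Hence $n(s)=z_i-s$ for $z_{i-1}\le s<z_i<N$.

In a block above $z_0$, the complete ranges $[z_{i-1},z_i)$ cover at least $h-2j$ states, and each has length at least $j-1$. So the average of $n(s)$ is at least
$$\frac{(h-2j)j}{2h}=\frac j2-O(1).$$
The other blocks contribute only $O((\log\log N)^2)$ to $\Psi$.

*The value of $\Psi$.* Exchanging the sums, we get
$$\Psi=\sum_{j=1}^K\ \sum_{1\le d\le N/j!}\frac1d=\sum_{j=1}^K\bigl(\ln N-\ln j!+O(1)\bigr).$$
By Stirling's formula, $\sum_{j\le K}\ln j!=(\frac12+o(1))K^2\ln K=(\frac12+o(1))K\ln N$. Hence $\Psi=(\frac12+o(1))K\ln N$, which completes the proof. □

## 7 Conclusion

We determined, up to an additive $O(N\log N)$, the expected running time of the $(1+1)$-EA with greedy Q-learning on OneMax with any extra objective that depends only on the number of one-bits. The worst such objective slows the plain $(1+1)$-EA, which needs $(1+o(1))eN\ln N$ iterations, by a factor of $(\frac14+o(1))\ln N/\ln\ln N$. No choice of constant $\alpha$ and $\gamma<1$ changes this leading term. ZeroMax costs only a constant factor, so it understates the possible damage, and sawtooth functions are a stricter test for objective selection.

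The results are asymptotic, and Theorem 1 does not give the leading constant when the running time is $\Theta(N\log N)$. The cases of $\gamma=1$ and of several extra objectives remain open.

## References

1. Antipov, D., Buzdalov, M., Doerr, B.: Runtime Analysis of (1+1) Evolutionary Algorithm Controlled with Q-learning Using Greedy Exploration Strategy on OneMax+ZeroMax Problem. In: Proceedings of EvoCOP (2015)
2. Antipov, D., Buzdalova, A.: Runtime Analysis of Random Local Search on Jump Function with Reinforcement Based Selection of Auxiliary Objectives. In: Proceedings of the IEEE Congress on Evolutionary Computation (2017)
3. Antipov, D., Buzdalova, A., Stankevich, A.: Runtime Analysis of a Population-Based Evolutionary Algorithm with Auxiliary Objectives Selected by Reinforcement Learning. In: GECCO Companion (2018)
4. Bendahi, A., Fradin, A., Lerasle, M.: Unlearning Works Better Than You Think: Local Reinforcement-Based Selection of Auxiliary Objectives. In: Proceedings of GECCO (2025). arXiv:2504.14418
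5. Sutton, R.S., Barto, A.G.: Reinforcement Learning: An Introduction. MIT Press (1998). General background on Q-learning
6. Buzdalov, M., Buzdalova, A., Shalyto, A.: A First Step towards the Runtime Analysis of Evolutionary Algorithm Adjusted with Reinforcement Learning. In: Proceedings of ICMLA, vol. 1, pp. 203–208 (2013)
7. Buzdalova, A., Buzdalov, M.: Increasing Efficiency of Evolutionary Algorithms by Choosing between Auxiliary Fitness Functions with Reinforcement Learning. In: Proceedings of ICMLA, vol. 1, pp. 150–155 (2012)
8. Diaconis, P., Fulton, W.: A Growth Model, a Game, an Algebra, Lagrange Inversion, and Characteristic Classes. Rend. Sem. Mat. Univ. Politec. Torino 49, 95–119 (1991)
9. Koenig, S., Simmons, R.G.: The Effect of Representation and Knowledge on Goal-Directed Exploration with Reinforcement-Learning Algorithms. Machine Learning 22, 227–250 (1996)
10. Petrova, I., Buzdalova, A.: Reinforcement Learning Based Dynamic Selection of Auxiliary Objectives with Preserving of the Best Found Solution. arXiv:1704.07187 (2017)
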